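\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}

\begin{document}

\title{Deciding Scalability of Supervisor Localization under Partial Observation for Petri Net Plants and Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisor localization distributes a monolithic supervisor over local controllers, which in case studies turn out to be small. In this paper we ask whether they remain small as the system grows. We consider families in which the plant and a given supervisor are Petri nets with deterministic finite control, and parameters such as buffer capacities and numbers of identical agents enter the initial marking. For any controllable event, any prescribed observation alphabets, and any subset of the parameters, we prove it decidable whether the least size of the local controllers is bounded by a function of those parameters alone. If it is, the least such function is computable. If it is not, the size is infinite or grows at least linearly along a ray in the other parameters. The proof extends the decidability of regular separability of Petri net languages to parameterized families and to any number of languages. The problem is Ackermann-hard, and it becomes undecidable if the supervisor is specified only implicitly, as a supremal controllable and relatively observable sublanguage.
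\end{abstract}

\section{Introduction}

Cai and Wonham \cite{CW10} introduced \emph{supervisor localization} for discrete-event systems (DES): a monolithic supervisor is synthesized first, and its control action is then divided among controllers attached to the agents. Zhang, Cai and Wonham \cite{ZCW17} showed that this division remains possible under partial observation; see also \cite{ZC17}. Much of the method's appeal comes from an experimental finding, namely that local controllers tend to be far smaller than the supervisor. In the Transfer Line of \cite{ZCW17}, for instance, the controller of the test unit keeps track of one buffer and ignores the rest of the line. The localization theorem, however, guarantees only that the controllers are correct. It does not say whether a controller that is small in one instance stays small when a distant buffer is enlarged or more agents are added.

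In this paper we decide that question for systems whose plant and supervisor are given as Petri nets with deterministic finite control and a parametric initial marking. This class contains all finite generators, vector DES \cite{LW93}, and supervision by monitor places \cite{GDS92}. Fix a controllable event $\alpha$ and the events that its local controllers may observe. Split the parameters into two groups $p$ and $q$; one may think of $p$ as describing the neighborhood of the agent and of $q$ as describing the rest of the system. Let $\size(p,q)$ be the least number of states with which the controllers can reproduce the supervisor's decisions on $\alpha$. We give an algorithm that decides whether
\begin{equation}\label{eq:intro}
(\forall p)\quad \sup_q\ \size(p,q)<\infty .
\end{equation}
When the supremum is finite it can be computed. When it is infinite, the size is at least linear along a ray of values of $q$. Thus the worst-case size never grows like a logarithm or a square root of $q$.

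The main contribution behind these statements is a theorem on Petri net languages. A local controller is a finite automaton that separates the strings after which $\alpha$ must be enabled from those after which it must be disabled. Keskin and Meyer \cite{KM24} proved that regular separability of two Petri net reachability languages is decidable, following results for subclasses \cite{CCLP17,CLMMKS18,CZ20}. Their theorem decides whether a single system has a finite controller, and whether one and the same controller serves a whole family. In (\ref{eq:intro}), by contrast, the controller may change with every parameter, and its size may grow arbitrarily with $p$. Also, several controllers with different observations may share the control of $\alpha$. Our Theorem~\ref{thm:nets} covers these features, and contains the decidability result of \cite{KM24} as the case of two languages and no parameters.

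The proof uses the decomposition method of Mayr, Kosaraju and Lambert \cite{Mayr81,Kos82,Lam92}. From \cite{KM24} we take the idea of placing separate systems of equations, with common pumping loops, on one sequence of graphs. Reasoning modulo all integers appears in \cite{CCLP17}, and Lemma~\ref{lem:common} adapts a reduction used in \cite{CLMMKS18,CZ20}. The new difficulty comes from quantities that are bounded in terms of $p$. An automaton can track them exactly, but the algorithm cannot enumerate their values, because $p$ is unknown. We treat them by a second level of pumping and by equations in which some unknowns are natural numbers and others are integers.

Earlier work on size in supervisory control has a different aim. Minimizing the supervisor of one finite system is NP-hard \cite{SW04}. For groups of isomorphic agents, there are sufficient conditions under which a supervisor can be designed on a template independent of the number of agents \cite{LCL19}; the verification of such a condition under partial observation is studied in \cite{Mas26}. Our test is exact, but it takes the supervisor as input. We show that this restriction cannot simply be dropped, and that no primitive recursive test exists.

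Section II describes the model and states the problem. Section III develops the decision procedure and proves the main result. Section IV computes the optimal bound and treats the Transfer Line. Section V proves the hardness and undecidability results, and Section VI concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Parameterized DES under Partial Observation}

Let $\Sigma$ be a finite event set, with controllable events $\Sigma_c$ and observable events $\Sigma_o$. Write $\epsilon$ for the empty string and $\Nat=\{0,1,\dots\}$. The parameter vector is $\pi\in\Nat^r$.

A \emph{vector generator} has a finite set $Y$ of control states, an initial control state $y_0$, a finite set $C$ of counters, and an affine map $\iota:\Nat^r\to\Nat^C$ with coefficients in $\Nat$. For each pair $(y,\sigma)\in Y\times\Sigma$ it has at most one rule $(y',a,b)\in Y\times\Nat^C\times\Nat^C$. For given $\pi$ it starts at $(y_0,\iota(\pi))$. Event $\sigma$ is eligible at $(y,x)$ if the rule exists and $x\geq a$, and it then leads to $(y',x-a+b)$. The reachable state set may be finite or infinite. Counters cannot be tested for zero.

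Vector generators are closed under synchronous product. A buffer of parametric capacity is modeled by two counters, for its occupied and its free slots. A pool of anonymous identical agents is modeled by one counter for each local state and one event for each local transition.

The plant ${\bf G}(\pi)$ and the supervisor ${\bf H}(\pi)$ are vector generators over $\Sigma$, and
\[
{\bf SUP}(\pi)={\bf G}(\pi)\,\|\,{\bf H}(\pi)
\]
is the controlled behavior. We write $L(\cdot)$ for closed behavior. The supervisor is understood never to disable an uncontrollable event that is eligible in the plant, and marking is left to the plant. Fix $\alpha\in\Sigma_c$. The strings after which $\alpha$ is enabled, respectively disabled, are
\begin{align*}
E(\pi)&=\{s \mid s\alpha\in L({\bf SUP}(\pi))\},\\
D(\pi)&=\{s\in L({\bf SUP}(\pi)) \mid s\alpha\in L({\bf G}(\pi))\setminus L({\bf SUP}(\pi))\}.
\end{align*}

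\subsection{Formulation of Scalable Localization Problem}

A \emph{local controller} for $\alpha$ with observation alphabet $O\subseteq\Sigma_o$ is a complete deterministic finite automaton (DFA) over $\Sigma$ in which all events outside $O$ are selfloops. Its accepting states are called \emph{enabling}. Deleting the $\alpha$-transitions at the other states gives a partial-observation local controller in the sense of \cite{ZCW17}, up to redundant selfloops. The event $\alpha$ need not belong to $O$.

We allow $\nu\geq1$ controllers for $\alpha$, with prescribed alphabets $O_1,\dots,O_\nu$ and natural projections $P_i:\Sigma^*\to O_i^*$. This is needed when several agents share $\alpha$, or when $\alpha$ has one controller per specification, as in the guided-vehicle example of \cite{ZCW17}. As in \cite{RW92}, $\alpha$ is enabled when all its controllers enable it.

A tuple of controllers is \emph{correct for $\pi$} if all of them enable $\alpha$ after each string of $E(\pi)$, and at least one of them does not after each string of $D(\pi)$. By induction on string length, correct tuples for all controllable events yield the closed behavior $L({\bf SUP}(\pi))$. They therefore preserve its safety and nonblocking properties.

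Let $\size(\pi)$ be the least $n$ for which there is a correct tuple with at most $n$ states in each controller, and let $\size(\pi)=\infty$ if there is no correct tuple. Split the coordinates of $\pi$ as $(p,q)$, where either part may be empty, and put
\[
F(p)=\sup_q\ \size(p,q).
\]
The \emph{Scalable Localization Problem} is the following: given ${\bf G}$, ${\bf H}$, $\alpha$, the alphabets $O_i$ and the split, decide whether $F(p)$ is finite for every $p$.

\section{Decision Procedure for Scalable Localization}

\subsection{Obstructions}

A \emph{net} has a finite set $C$ of counters, an affine map $\iota$ as above, and finitely many transitions. Each transition has an effect in $\Int^C$ and a label in $\Sigma\cup\{\epsilon\}$; those labeled $\epsilon$ are \emph{silent}. A transition sequence is \emph{accepted for $\pi$} if adding its effects one by one to $\iota(\pi)$ keeps all counters nonnegative and ends at zero. The labels of the accepted sequences form the language of the net for $\pi$.

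The families $E$ and $D$ are languages of computable nets, by a standard construction. Each consists of the strings that lead ${\bf SUP}$ into a finite union of sets specified by a control state and a condition ``$=a$'' or ``$\geq a$'' on each counter. Represent the control states by counters, and split every rule into a consuming and a producing step. Then add a silent final phase that chooses one of the sets, subtracts its constants, drains the counters with condition ``$\geq$'', and removes the control token.

Put $k=\nu+1$ and
\begin{equation}\label{eq:families}
L_i(\pi)=P_i^{-1}P_iE(\pi)\quad(i\leq\nu),\qquad L_k(\pi)=D(\pi).
\end{equation}
For $i\leq\nu$, a net for $L_i$ is obtained from the net for $E$ by erasing the labels outside $O_i$ and adding a transition of zero effect for each event outside $O_i$.

Write $w\sim_n w'$ if every DFA with at most $n$ states reaches the same state on $w$ and $w'$. Over a given alphabet, $\sim_n$ has finitely many classes, all of them regular.

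\begin{definition}
An \emph{obstruction at $p$} for families of languages $L_1,\dots,L_k$ is a sequence $(q^n,w_1^n,\dots,w_k^n)_{n\geq1}$ such that
\[
w_i^n\in L_i(p,q^n)\ \text{ for all } i,\qquad w_1^n\sim_n\cdots\sim_n w_k^n .
\]
The indices $i$ are called \emph{sides}.
\end{definition}

A subsequence of an obstruction is again an obstruction. We shall repeatedly use the following \emph{transfer principle}: a regular language contains, for all large $n$, either all or none of the words $w_1^n,\dots,w_k^n$.

\begin{lemma}\label{lem:size}
$F(p)=\infty$ if and only if the families (\ref{eq:families}) have an obstruction at $p$.
\end{lemma}

\noindent{\it Proof.}
Take an obstruction, and suppose that controllers with at most $n$ states are correct for $(p,q^n)$. Controller $i$ enables $\alpha$ after $w_i^n$, and hence after $w_k^n$. This contradicts $w_k^n\in D(p,q^n)$. Thus $\size(p,q^n)>n$.

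Conversely, suppose there is no obstruction at $p$. Then there is an $n$ such that, for every $q$, no class of $\sim_n$ meets all the $L_i(p,q)$. With $Z$ ranging over these classes, define
\[
R_i=O_i^*\setminus\bigcup\{P_i(Z)\mid Z\cap L_i(p,q)=\emptyset\}\qquad(i\leq\nu).
\]
Then $P_iE(p,q)\subseteq R_i$. The class of a string $s\in D(p,q)$ misses some $L_i(p,q)$ with $i\leq\nu$, so $P_is\notin R_i$. Hence DFAs for the $R_i$ form a correct tuple. Only finitely many languages $R_i$ arise as $q$ varies, so $F(p)<\infty$. \hfill$\square$

\medskip
From now until Theorem~\ref{thm:main}, $L_1,\dots,L_k$ are the languages of arbitrary nets, with disjoint sets of transitions and disjoint sets of counters $C_1,\dots,C_k$. Side $i$ \emph{owns} the counters in $C_i$. Let $C$ be the union of the $C_i$, and let $\iota$ be the combined initial map. The algorithm will search for obstructions of the following special form.

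\begin{definition}\label{def:linear}
A \emph{linear obstruction at $p$} consists of an integer vector $q_0$, a vector $q_1$ of natural numbers, integers $o_a$, positive integers $\lambda_{i,a}$, and transition sequences $s_{i,a}$, $t_{i,a}$ of net $i$ whose labels do not depend on $i$, such that for all $i$ and all large $N$
\begin{equation}\label{eq:linear}
s_{i,0}\,t_{i,1}^{\lambda_{i,1}N+o_1}\,s_{i,1}\cdots t_{i,l}^{\lambda_{i,l}N+o_l}\,s_{i,l}
\end{equation}
is accepted for $(p,q_0+Nq_1)$.
\end{definition}

If $N$ is a large multiple of $n!$, corresponding exponents in (\ref{eq:linear}) are at least $n$ and congruent modulo $n!$. The $k$ labels are then $\sim_n$-equivalent, so a linear obstruction yields an obstruction.

We next make all sides read transitions rather than labels. Let the alphabet $A$ consist of all silent transitions and of all $k$-tuples of transitions, one from each net, that have a common label in $\Sigma$. A word over $A$ has a label and, for each $i$, an \emph{$i$th part}, which is a transition sequence of net $i$. Let $L_i'(\pi)\subseteq A^*$ be the set of words whose $i$th part is accepted for $\pi$.

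\begin{lemma}\label{lem:common}
If $L_1,\dots,L_k$ have an obstruction at $p$, then so do $L_1',\dots,L_k'$.
\end{lemma}

\noindent{\it Proof.}
Define $A_m$ like $A$ from the first $m$ nets, with $A_0=\Sigma$. Let $L_i^m$ consist of the words over $A_m$ whose $i$th part is accepted if $i\leq m$, and whose label lies in $L_i$ if $i>m$. The morphism $\mu:A_m^*\to A_{m-1}^*$ that forgets net $m$ satisfies
\[
L_m^{m-1}=\mu(L_m^m),\qquad L_i^m=\mu^{-1}(L_i^{m-1})\quad(i\neq m).
\]
Take an obstruction for the $L_i^{m-1}$ and fix $n$. The images under $\mu$ of the classes of $\sim_n$ are finitely many regular languages. Choose a term of the obstruction so late that the transfer principle applies to all of them. Lift its $m$th word to a word of $L_m^m$, with class $Z$. The other words of the term lie in $\mu(Z)$, so they lift into $Z$ as well, and the lifts belong to the respective $L_i^m$. This gives an obstruction for the $L_i^m$. Induction on $m$ completes the proof. \hfill$\square$

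\subsection{Schemes and Their Refinement}

\begin{definition}
A \emph{scheme} is a finite directed multigraph consisting of a sequence of strongly connected \emph{segments} $S_1,S_2,\dots$, each with an entry and an exit vertex, and one \emph{bridge} edge from the exit of each segment to the entry of the next. A segment may be a single vertex without edges. The scheme carries the following data.
\begin{enumerate}
\item[(i)] Each edge $e$ has an effect $\Delta(e)\in\Int^C$.
\item[(ii)] Each segment $S_j$ and counter $c$ have two \emph{boundary variables} $\vin_{j,c}$ and $\vout_{j,c}$. Each of these is either \emph{open} or \emph{fixed} to a natural number.
\item[(iii)] Some counters are \emph{stored} in $S_j$. A stored counter $c$ has a value in $\Nat$ at each vertex of $S_j$, and this value changes by $\Delta_c(e)$ along each edge $e$ of $S_j$. Its boundary variables are fixed to its values at the entry and the exit.
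\end{enumerate}
\end{definition}

A \emph{route} is a path from the first entry to the last exit, regarded as a word of edges. It is an \emph{$i$-run for $\pi$} if the counters in $C_i$, started at $\iota(\pi)$, remain nonnegative and take their fixed boundary values on entering and leaving segments. Nothing is required of the other counters.

An obstruction of a scheme is an obstruction, at some $p$, for its $k$ families of $i$-runs. A linear obstruction of a scheme is a family of $i$-runs of the form (\ref{eq:linear}) in which the edge sequences $s_{i,a}$ and $t_{i,a}$ do not depend on $i$.

The \emph{initial scheme} has one vertex, with a selfloop for each letter of $A$ carrying the effects of that letter's transitions. Its entry variables are open, its exit variables are fixed to zero, and no counter is stored. Its $i$-runs form $L_i'$. A linear obstruction of this scheme gives one for the nets, by taking $i$th parts.

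The \emph{rank} of a segment is the triple consisting of its numbers of unstored counters, of edges, and of open variables. Ranks are ordered lexicographically. For $B\in\Nat$, call an obstruction \emph{$B$-limited} if one of the following holds for infinitely many $n$:
\begin{enumerate}
\item[(a)] some open boundary variable has value at most $B$ on the word of the side that owns its counter;
\item[(b)] some edge of a segment occurs at most $B$ times in $w_1^n$;
\item[(c)] for some $j$, a counter that is not stored in $S_j$ but has a fixed boundary variable there stays at most $B$ throughout $S_j$ on its owner's word.
\end{enumerate}

\begin{lemma}\label{lem:refine}
From a scheme $S$ and $B\in\Nat$ one can compute a finite set $\mathrm{Ref}(S,B)$ of schemes, each obtained by replacing one segment by finitely many segments of smaller rank, with the following properties. If $S$ has a $B$-limited obstruction, then some member has an obstruction. A linear obstruction of any member effectively yields one of $S$.
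\end{lemma}

\noindent{\it Proof.}
For (a), include every scheme obtained by fixing one open variable to a value at most $B$. The claims are immediate in this case.

For (b) and (c), replace a segment, with vertex set $V$, by a graph on $V\times\{0,\dots,B\}$. In case (b), the second coordinate counts the occurrences of a chosen edge; it is $0$ at the entry and has any chosen value at the exit. In case (c), it changes by the effect on a chosen counter $c$ of the kind described; its entry and exit values are chosen in any way consistent with the fixed boundary variables of $c$. Edges that would leave the range are omitted.

A path through this graph traverses a chain of strongly connected components. For each of the finitely many sequences of connecting edges, form a scheme with those components as segments and those edges as bridges. Stored counters keep their values. In case (c), the counter $c$ becomes stored, with the second coordinate as its value. For the remaining counters, the two outer boundary variables are unchanged and the new inner ones are open. In case (b) the new segments have fewer edges, and in case (c) fewer unstored counters, so their ranks are smaller.

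Forgetting the second coordinate maps the routes of a new scheme $S'$ injectively to routes of $S$. Moreover, a route of $S'$ is an $i$-run exactly when its image is. Indeed, all new constraints concern stored counters, and on an $i$-run a stored counter of $C_i$ agrees with its vertex values because it does so at one fixed boundary. In particular, linear obstructions pass from $S'$ to $S$.

Suppose an obstruction of $S$ satisfies (b) or (c). Along a subsequence, the words of one side are images of routes of one fixed $S'$. These images form a regular language, so by transfer the words of all sides eventually lift to $S'$. For each $n$, the routes of $S'$ in the various $\sim_n$-classes have disjoint regular images. By transfer again, the lifts of sufficiently late terms are $\sim_n$-equivalent. Thus $S'$ has an obstruction. \hfill$\square$

\medskip
An \emph{entry pump} of a segment is a closed walk $u$ at its entry such that every unstored counter with fixed entry value, started at that value, stays nonnegative along $u$ and has $\Delta_c(u)>0$. An \emph{exit pump} is a closed walk $v$ at the exit such that every unstored counter with fixed exit value, computed backward from that value, stays nonnegative along $v$ and has $\Delta_c(v)<0$. These conditions concern the counters of all sides at once. If there is no such counter, the empty walk is a pump.

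\begin{lemma}\label{lem:pump}
It is decidable whether every segment of a scheme has both pumps. If some pump is missing, one can compute $B$ such that every obstruction of the scheme is $B$-limited.
\end{lemma}

\noindent{\it Proof.}
We treat entry pumps; for exit pumps, reverse the edges and negate their effects. Let $C'$ be the set of unstored counters with fixed entry value in $S_j$. Consider the configurations, each a vertex with a vector in $\Nat^{C'}$, that are reachable in $S_j$ from the entry and these values. The Karp--Miller construction \cite{KM69} computes a finite set $\mathcal K$ of configurations with entries in $\Nat\cup\{\infty\}$ such that a finite configuration lies below a reachable one if and only if it lies below a member of $\mathcal K$. (Comparable configurations have the same vertex.) Since $S_j$ is strongly connected, an entry pump exists exactly when some member has all entries $\infty$.

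Suppose there is none, and let $B$ be the largest finite entry in $\mathcal K$. Follow any path from the entry, replacing the value of a counter permanently by $\infty$ once it exceeds $B$. We claim that, as long as no value is negative, the configuration lies below a member of $\mathcal K$. Replacing a value greater than $B$ by $\infty$ preserves this property, by the choice of $B$. To see that following an edge preserves it, substitute a large number $M$ for $\infty$. The resulting configuration lies below a reachable one, and hence so does its successor. One member of $\mathcal K$ dominates these successors for infinitely many $M$, which proves the claim.

For $c\in C'$, the property that $c$, computed from its fixed entry value, does not become negative in $S_j$ before exceeding $B$ is regular. It holds on the owner's word in an obstruction. By transfer it holds on $w_1^n$, for all $c\in C'$ and all large $n$. By the claim, some $c\in C'$ is never replaced by $\infty$ along $w_1^n$, and so stays in $[0,B]$. This regular property transfers back to the owner of $c$, giving (c). \hfill$\square$

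\subsection{Profiles}

We associate a linear system with a scheme. Its variables are the components of $\pi$, the boundary variables, and a variable $x_i(e)$ for each side $i$ and each edge $e$ of a segment. Its equations state the following:
\begin{enumerate}
\item[(i)] on each segment, each $x_i$ satisfies the flow equations of a path from entry to exit;
\item[(ii)] $\vout_{j,c}=\vin_{j,c}+\sum_{e\in S_j}x_i(e)\Delta_c(e)$ for $c\in C_i$;
\item[(iii)] $\vin_{1,c}=\iota_c(\pi)$, the difference $\vin_{j+1,c}-\vout_{j,c}$ is the effect of the bridge, and fixed variables have their values.
\end{enumerate}
Each term of an obstruction gives a solution in $\Nat$. A \emph{homogeneous solution} is a solution of the system with all constant terms replaced by zero. A solution is \emph{diagonal} if $x_1=\cdots=x_k$.

The next definition records which quantities tend to infinity along an obstruction. Finite automata can compare these across sides modulo any integer, and can compare the remaining ones exactly.

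\begin{definition}
A \emph{profile} consists of a set $X$ of \emph{divergent} variables and, for each segment $S_j$, a set $T_j$ of \emph{tame} counters. The set $X$ contains no component of $p$. For each edge $e$ it contains all or none of the $x_i(e)$, and in the first case $e$ is called divergent. The set $T_j$ contains the counters stored in $S_j$, and $\vin_{j,c},\vout_{j,c}\notin X$ for all $c\in T_j$. A \emph{cluster} is a weakly connected component of the graph formed by the divergent edges.

The profile is \emph{admissible} if it satisfies (P1)--(P3) below, and \emph{full} if it also satisfies (P4).
\begin{enumerate}
\item[(P1)] There is a homogeneous solution $h$ in $\Nat$ with support exactly $X$, whose edge parts $h_i$ satisfy $\sum_{e\in K}h_i(e)\Delta_c(e)=0$ for all sides $i$, all $j$, all clusters $K$ in $S_j$, and all $c\in T_j$.
\item[(P2)] For every $j$ and every nonempty set $J$ of counters $c\notin T_j$ with $\vin_{j,c}\notin X$, some closed walk in a cluster of $S_j$ has zero effect on $T_j$ and a nonnegative, nonzero effect vector on $J$. The same holds with $\vout$ in place of $\vin$ and ``nonpositive'' in place of ``nonnegative''.
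\item[(P3)] There is a diagonal integer solution $\xi$ that is nonnegative outside $X$.
\item[(P4)] There is a diagonal homogeneous integer solution $\eta$ that is nonnegative outside $X$, and positive on all edge variables and open boundary variables outside $X$.
\end{enumerate}
\end{definition}

A scheme has finitely many profiles. All four conditions are decidable by integer linear programming; for (P2), first choose the connected set of edges used by the walk.

\begin{lemma}\label{lem:profile}
For every obstruction of a scheme there are an admissible profile, a solution $\xi$ as in (P3), and a subsequence along which all variables outside $X$ have the values that they have in $\xi$.
\end{lemma}

\noindent{\it Proof.}
Pass to a subsequence along which every variable is constant or tends to infinity. Arrange also that, for all $j$ and $c$, the maximum of $c$ in $S_j$ on its owner's word is bounded or tends to infinity. Let $X$ consist of the variables that tend to infinity. Let $T_j$ consist of the counters whose maximum is bounded, and let $B_0$ be a common bound. Having a given number of occurrences of an edge is a regular property. So, after dropping finitely many terms, an edge count that is constant on one side has the same value on all sides. We have thus defined a profile.

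(P1). Let $c\in T_j$. On the owner's word, every prefix of the part in $S_j$ has an effect on $c$ in $[-B_0,B_0]$. By transfer, this eventually holds on every side. The part in $S_j$ consists of a bounded number of nondivergent edges and of blocks of divergent edges between them. Each block lies in one cluster and changes $c$ by at most $2B_0$ in absolute value. Hence, on every side, the total effect on $c$ of the edges of each cluster is bounded. Along a further subsequence all these totals are constant. Subtracting the first solution from a sufficiently late one gives $h$.

(P2). We treat entries; exits are symmetric. The counters in $J\cup T_j$ have constant entry values, and we compute them from these values along any route. Let $t$ bound the number of occurrences of nondivergent edges. Form a configuration graph whose nodes record a vertex of $S_j$, the number of nondivergent edges used so far (at most $t$), values in $[0,B_0]$ for $T_j$, and values in $\Nat$ for $J$.

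Fix $B$. For $c\in T_j$, staying in $[0,B_0]$ is a regular property. For $c\in J$, exceeding $B$ without having been negative before is a regular property. Each of them eventually holds on the owner's word, so all of them eventually hold on $w_1^n$. Up to the first time that a counter of $J$ exceeds $B$, the part of $w_1^n$ in $S_j$ is therefore a path in the configuration graph.

As $B$ was arbitrary, infinitely many configurations are reachable. K\"onig's lemma gives an infinite path without repetitions. By Dickson's lemma, it contains an earlier and a later configuration that agree except on $J$, where the later one is componentwise at least as large. The two are distinct, and the walk between them uses only divergent edges. This is the required closed walk.

(P3). Add to the linear system the equations $x_1=\cdots=x_k$, and fix the variables outside $X$ to their constant values. A DFA can count the occurrences of an edge modulo any given integer, so all late terms of the obstruction satisfy the enlarged system modulo that integer. By the Smith normal form, an integer linear system that is solvable modulo every positive integer has an integer solution. This solution is $\xi$. \hfill$\square$

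\begin{lemma}\label{lem:build}
If every segment of a scheme has both pumps and some profile is full, then a linear obstruction of the scheme can be constructed.
\end{lemma}

The proof of Lemma~\ref{lem:build} is given at the end of the next subsection, after the theorems that use it.

\subsection{Main Result}

\begin{theorem}\label{thm:nets}
There is an algorithm that, given $k$ nets and a split $\pi=(p,q)$, decides whether their languages have an obstruction at some $p$. If they do, it produces a linear obstruction at some $p$.
\end{theorem}

\noindent{\it Proof.}
Starting from the initial scheme, process each scheme $S$ as follows. If a pump is missing, take $B$ from Lemma~\ref{lem:pump}. If all pumps exist and some profile is full, stop and output the linear obstruction given by Lemmas~\ref{lem:build} and~\ref{lem:refine}.

In the remaining case, consider any admissible profile. The diagonal homogeneous rational solutions that are nonnegative outside $X$ form a cone. Since the cone is closed under addition and (P4) fails, some edge variable or open boundary variable outside $X$ vanishes on the whole cone. This cone is the recession cone of the polyhedron of diagonal rational solutions that are nonnegative outside $X$. The variable is therefore bounded on that polyhedron, and linear programming gives a bound. Let $B\in\Nat$ be at least as large as these bounds for all admissible profiles. By Lemma~\ref{lem:profile}, every obstruction of $S$ satisfies (a) or (b).

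Thus, unless we stop, every obstruction of $S$ is $B$-limited, and we go on to process the members of $\mathrm{Ref}(S,B)$. The resulting tree is finitely branching. Along each branch the multiset of ranks decreases in the multiset order, which is well founded. Hence the tree is finite.

Any output is a linear obstruction for the nets. Conversely, if the nets have an obstruction, so does the initial scheme, by Lemma~\ref{lem:common}. By Lemma~\ref{lem:refine}, a scheme with an obstruction either produces an output or has a child with an obstruction. As the tree is finite, an output is produced. \hfill$\square$

\begin{theorem}\label{thm:main}
Let the plant and the supervisor be given by vector generators.
\begin{enumerate}
\item[(i)] The Scalable Localization Problem is decidable.
\item[(ii)] For every $p$ with $F(p)=\infty$ there are vectors $q_0,q_1$ of natural numbers and a constant $\gamma>0$ such that
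\[
\size(p,q_0+Nq_1)\geq\gamma N\qquad\text{for all }N\in\Nat .
\]
\end{enumerate}
\end{theorem}

In (ii), $q_1=0$ is possible only if $\size(p,q_0)=\infty$.

\medskip
\noindent{\it Proof.}
Part (i) follows from Lemma~\ref{lem:size} and Theorem~\ref{thm:nets}.

For (ii), substitute the given $p$ into the nets for (\ref{eq:families}). Lemma~\ref{lem:size} and Theorem~\ref{thm:nets} give a linear obstruction at this $p$. Write $\pi_N=(p,q_0+Nq_1)$, and let $s_a,t_a$ be the common labels. For large $N$,
\[
d_N=s_0\,t_1^{\lambda_{k,1}N+o_1}\,s_1\cdots t_l^{\lambda_{k,l}N+o_l}\,s_l\in D(\pi_N).
\]
On a side $i\leq\nu$, restore the labels of the net for $E$ and delete the added transitions. This gives event strings $s_a',t_a'$, depending on $i$, with the same images under $P_i$ as $s_a,t_a$, such that
\begin{equation}\label{eq:enabled}
s_0'\,(t_1')^{f_1}\,s_1'\cdots(t_l')^{f_l}\,s_l'\in E(\pi_N)
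\end{equation}
when $f_a=\lambda_{i,a}N+o_a$ and $N$ is large.

We may assume that each loop $t_a'$ returns the finite control of ${\bf SUP}$ to the state where it started. To arrange this, let $\kappa=|Y|!$, where $Y$ is the set of control states of ${\bf SUP}$, and replace $N$ by $\kappa N$. Move $c_a$ copies of the $a$th loop into the preceding string, where $\kappa\leq c_a<2\kappa$ and $c_a\equiv o_a\pmod\kappa$, and use the $\kappa$th power of the loop as the new loop. This is done on all sides at once. Each loop now has a fixed effect on the counters of ${\bf SUP}$.

We claim that, for a small $\delta\in(0,1)$ and all large $N$, (\ref{eq:enabled}) holds for \emph{all} integers $f_a\in[\delta^aN,2\delta^aN]$. Eligibility of the string followed by $\alpha$ is a conjunction of lower bounds on single counters, so consider one counter. Let $\sigma_0$ be the coefficient of $N$ in its initial value, and let $\sigma_a$ be the effect of $t_a'$ on it. If all $\sigma_a$ vanish, the tests on this counter are those passed by the original string. Otherwise the first nonzero $\sigma_a$ is positive, because the original string is eligible for all large $N$. If $a\geq1$, the tests up to and including the first repetition of loop $a$ are again those of the original string, and further repetitions start from larger values. After loop $a$, or from the start if $a=0$, the counter is at least
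\[
\delta^aN-2N\sum_{b>a}\delta^b|\sigma_b|-O(1)\ \geq\ \tfrac12\delta^aN-O(1)
\]
for small $\delta$. This proves the claim. We take one $\delta$ for all $i\leq\nu$.

Now let $N$ be large, and suppose that a tuple with at most $n\leq\delta^lN$ states per controller is correct for $\pi_N$. When a controller reads a word repeatedly, its state is periodic after $n$ repetitions, with period at most $n$. The exponents in $d_N$ are at least $n$, and each interval $[\delta^aN,2\delta^aN]$ contains $n$ consecutive integers, all at least $n$. For each $i$ we can thus choose $f_1,\dots,f_l$ successively so that controller $i$ reaches the same state on (\ref{eq:enabled}) as on $d_N$. Then every controller enables $\alpha$ after $d_N$, a contradiction. So $\size(\pi_N)>\delta^lN$ for all large $N$. Shifting the origin of $N$ gives (ii). \hfill$\square$

\medskip
It remains to construct the linear obstruction of Lemma~\ref{lem:build}. The construction uses two large numbers. The first, $m$, determines $p$ and leaves room for loops on the tame counters. The second, $N$, tends to infinity while $m$ stays fixed.

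\medskip
\noindent{\it Proof of Lemma~\ref{lem:build}.}
Take $h,\xi,\eta$ from (P1), (P3) and (P4). We describe the words in one segment, with pumps $u,v$ and tame set $T$, and omit the index $j$. The routes are obtained by joining these words with the bridges. Whenever $h$ or $\eta$ is replaced by a multiple, one multiple is chosen for all segments. Write $\Psi(w)$ for the vector of edge counts of $w$. By Euler's theorem, an integer circulation that is positive on every edge of a connected graph equals $\Psi(w)$ for a closed walk $w$, which may start at any vertex of that graph.

{\it Step 1) Rising and falling loops.}
Apply (P2) to the set of all $c\notin T$ with $\vin_c\notin X$. Remove the counters on which the resulting walk has positive effect, and repeat until none is left. This gives a list of \emph{rising loops}. For each of the counters considered, some rising loop has a nonzero effect, and the first such effect is positive. Replace the loops by powers, chosen from last to first, so that this first effect exceeds the sum of the absolute effects of the later rising loops.

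Symmetrically we obtain a list of \emph{falling loops}. For each $c\notin T$ with $\vout_c\notin X$, the last nonzero effect of a falling loop exists, is negative, and outweighs those of the earlier falling loops. Each rising or falling loop lies in a cluster and has zero effect on $T$.

{\it Step 2) Balancing loops.}
Let $g$ be the sum of $\Psi$ over all rising and falling loops. Replace $h$ by a multiple so large that $b_i=h_i-g$ is positive on all divergent edges of the segment, for every $i$. Require also that the value of $h$ on each divergent boundary variable exceed the sum of the absolute effects of these loops on its counter.

Choose an integer $M>k$ such that, for every $i$, the circulation $Mb_i-\sum_{i'}b_{i'}$ is positive on the divergent edges. Its restriction to a cluster $K$ is $\Psi(\ell_{K,i})$ for a closed walk $\ell_{K,i}$. By (P1) and Step 1, this \emph{balancing loop} has zero effect on $T$. Since $\sum_{K,i'}\Psi(\ell_{K,i'})=(M-k)\sum_{i'}b_{i'}$, we have
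\begin{equation}\label{eq:mix}
b_i=\sum_{K,i'}\rho_{i,i'}\Psi(\ell_{K,i'}),\qquad
\rho_{i,i'}=\frac1M\Big([i=i']+\frac1{M-k}\Big)>0,
\end{equation}
where $[i=i']$ is $1$ if $i=i'$ and $0$ otherwise.

Form one list, common to all sides: first the rising loops, then $R$ rounds each listing all the balancing loops, then the falling loops. On side $i$, give weight $1$ to the rising and falling loops and weight $\rho_{i,i'}/R$ to each occurrence of $\ell_{K,i'}$. By (\ref{eq:mix}), the weighted edge counts of the list sum to $h_i$.

For $c\in C_i\setminus T$, define the \emph{slope} of $c$ at a position of the list as $h(\vin_c)$ plus the weighted effects, on side $i$, of the preceding loops. The final slope is $h(\vout_c)$. By our choices, the slope is positive just after the rising loops and just before the falling loops. At the ends of the rounds it interpolates linearly between these two values, and within a round it changes by $O(1/R)$. Fix $R$ so large that it is positive throughout the rounds.

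The slope is then positive everywhere, with two exceptions. If $\vin_c\notin X$, it is zero up to the first rising loop with nonzero effect on $c$. If $\vout_c\notin X$, it is zero after the last falling loop with nonzero effect on $c$.

{\it Step 3) The words.}
Choose a path $\theta_1\theta_2$ from entry to exit that visits the starting vertices of the listed loops in order, with the rising loops attached to $\theta_1$ and the others to $\theta_2$. Put $f=\sum_{K,i}\Psi(\ell_{K,i})$, which is positive on all divergent edges. Replace $\eta$ by a large multiple, and then choose a large integer $\beta$, so that the two circulations
\[
\eta+\beta f-\Psi(u)-\Psi(v),\qquad \xi+\eta+\beta f-\Psi(\theta_1\theta_2)
\]
are positive on all edges of the segment. Here $\xi$ and $\eta$ stand for their edge parts, which do not depend on the side. The multiple of $\eta$ is also taken so large that every unstored counter $c$ satisfies
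\begin{equation}\label{eq:room}
\begin{split}
\eta(\vin_c)+\Delta_c(u)&\geq1\quad\text{if }\vin_c\notin X,\\
\eta(\vout_c)-\Delta_c(v)&\geq1\quad\text{if }\vout_c\notin X.
\end{split}
\end{equation}
For open variables this is possible by (P4), and for fixed variables it holds by the definition of the pumps.

Let $z$ and $y$ be closed walks at the end of $\theta_1$ whose edge counts are the first and the second circulation, respectively. The word of side $i$ is
\begin{equation}\label{eq:word}
u^m\,\theta_1\,z^m\,y\,\theta_2\,v^m,
\end{equation}
with each listed loop inserted at its place. The exponent of a loop is $N$ times its weight on side $i$, except that the exponents in the first round are reduced by $(m+1)\beta$. The number $N$ ranges over large multiples of a common denominator of all the weights. The edge counts of this word are
\[
m(\eta+\beta f)+(\xi+\eta+\beta f)+Nh_i-(m+1)\beta f=\xi+(m+1)\eta+Nh_i .
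\]

Hence the $k$ routes have the edge counts of the solution $\xi+(m+1)\eta+Nh$. Take $\pi$ from this solution. It is nonnegative for large $N$, its part $p$ does not depend on $N$, and its part $q$ is affine in $N$. On side $i$, the counters of $C_i$ take the boundary values of this solution, and in particular the fixed ones.

{\it Step 4) Nonnegativity.}
We check each $c\in C_i$ on the word of side $i$, choosing first $m$ and then $N$ large. Below, $O(1)$ is independent of both. If $c$ is stored, it takes its vertex values, which are nonnegative. Assume that $c$ is not stored.

Suppose $\vin_c\notin X$. By (\ref{eq:room}), the value of $c$ after $u^m$ is at least $m$. If $\vin_c$ is fixed, $c$ is nonnegative along $u^m$ because $u$ is a pump. If $\vin_c$ is open, the value before $u^m$ is also at least $m$, so it is at least $m-O(1)$ along $u^m$. Symmetrically, if $\vout_c\notin X$, then $c$ is at least $m$ before $v^m$ and is nonnegative along $v^m$.

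If $c\in T$, both statements apply. The listed loops have zero effect on $c$, and $\theta_1,y,\theta_2$ are fixed words. So $c$ is at least $m-O(1)$ on these parts, including the inserted loops. In particular this holds at both ends of $z^m$, and hence along $z^m$.

If $c\notin T$, its value at any point outside the inserted loops is $N$ times the current slope plus a quantity independent of $N$. For large $N$ it is therefore nonnegative wherever the slope is positive. The same holds along a power of a loop with positive slope at both ends. Only the two exceptional stretches of Step 2 remain. If $\vin_c\notin X$, then after $u^m$ the counter passes through a part of $\theta_1$, through loops of zero effect, and through a power of one loop of positive effect. It stays at least $m-O(1)$ there, and afterward its slope is positive. The stretch at the exit is symmetric.

Thus, for one fixed large $m$ and all large $N$ in the stated range, the routes are $i$-runs. They differ only in the exponents of the listed loops, which have positive coefficients of $N$ and constant terms independent of the side. Rescaling $N$ by the common denominator gives the form (\ref{eq:linear}). All the choices made are effective. \hfill$\square$

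\section{Optimal Localization Algorithm and Transfer Line Example}

Applying Theorem~\ref{thm:main} to each of the $2^r$ splits lists the sets of parameters that suffice to bound the size of the controllers for $\alpha$. For such a set, the optimal bound and the controllers can be found as follows. We use the decidability of reachability \cite{Mayr81,Kos82}, that is, of whether a net without parameters accepts some sequence.

\begin{proposition}\label{prop:compute}
Let the plant and the supervisor be given by vector generators. From $p$ with $F(p)<\infty$ one can compute $F(p)$. From any $q$ one can then compute a tuple of controllers, with at most $F(p)$ states each, that is correct for $(p,q)$.
\end{proposition}

\noindent{\it Proof.}
Fix $n$ and list the finitely many tuples with at most $n$ states per controller. A tuple enables $\alpha$ on a regular language $R$. It is incorrect for $(p,q)$ exactly when $E(p,q)\setminus R$ or $D(p,q)\cap R$ is nonempty. Both are languages of computable nets.

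Choose one of these two nets for each tuple, and place the chosen nets side by side on disjoint counters, initialized for $q=0$. For each component of $q$, add a transition that adds one unit's contribution to all the initial vectors. These transitions have nonnegative effects, so they can be moved to the front of any accepted sequence. The combined net therefore accepts some sequence exactly when all the chosen languages are nonempty for a common $q$.

Trying all choices decides whether $F(p)>n$. Doing so for $n=1,2,\dots$ finds $F(p)$. For a given $q$, the two emptiness tests identify a correct tuple. \hfill$\square$

\medskip
We illustrate the two possible answers on the Transfer Line of \cite{ZCW17}, where they can be obtained by hand. Machine ${\bf M1}$ starts with event 1 and deposits a workpiece in the first buffer with event 2. Machine ${\bf M2}$ takes it with event 3 and deposits it in the second buffer with event 4. The test unit ${\bf TU}$ takes it with event 5, and either releases it with event 6 or returns it to the first buffer with event 8. Events 1, 3 and 5 are controllable.

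Let the buffers have capacities $a,b\geq1$ (formally, the parameters are $a-1$ and $b-1$). Write $x_1,x_2$ for their contents and $z_1,z_2,z_3\in\{0,1\}$ for the numbers of workpieces in ${\bf M1}$, ${\bf M2}$, ${\bf TU}$. Let $W$ be the sum of these five quantities. Consider two supervisors that prevent underflow and enforce
\begin{align*}
{\bf H}_1:&\quad x_2+z_2\leq b,\quad W\leq a;\\
{\bf H}_2:&\quad x_2+z_2\leq b,\quad W\leq a+b-1,\quad x_1+z_1+z_3\leq a.
\end{align*}
Each inequality is implemented by a counter holding its slack, which only controllable events decrease. Both supervisors prevent overflow, and ${\bf H}_2$ allows everything that ${\bf H}_1$ does. For $b=1$ they coincide, and for $(a,b)=(3,1)$ they express the full-observation control logic described in \cite{ZCW17}.

We examine a single controller for event 5, using the following observation:
\begin{equation}\label{eq:count}
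st^j\in E\ \ (0\leq j<c)\quad\text{and}\quad st^c\in D\quad\Longrightarrow\quad\size\geq c+1.
\end{equation}
Indeed, if two of these $c+1$ strings led to the same state, the state after $st^c$ would also be reached after some $st^j$ with $j<c$.

Case (i): supervisor ${\bf H}_1$. A controller that observes events 4 and 5 can count $x_2$, which is at most $c=\min(a,b)$. Applying (\ref{eq:count}) with $s=(1\,2\,3\,4)^c$ and $t=5\,6$ gives
\[
\size(a,b)=\min(a,b)+1 .
\]
The size is thus bounded by a function of $b$ alone, and also by a function of $a$ alone, but not by a constant. In particular, there need not be a least set of parameters that bounds the size. If event 5 is unobservable, a controller that observes 4, 6 and 8 can count $x_2+z_3$, which equals $x_2$ whenever 5 is eligible in the plant. It needs at most $b+2$ states, so its size is still bounded in terms of the adjacent buffer.

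Case (ii): supervisor ${\bf H}_2$. For $b=1$ nothing changes. For $b\geq2$, apply (\ref{eq:count}) with $s=1\,2\,3\,4$, $t=1\,2$ and $c=a$. This gives $\size(a,b)\geq a+1$, whatever the controller observes. With $p=b$ and $q=a$ the answer to the Scalable Localization Problem is therefore negative, although for $b=1$ two states suffice for every $a$ when 4 and 5 are observed.

Case (i), with $p$ empty, also shows that the linear bound of Theorem~\ref{thm:main}(ii) cannot be improved in general.

\section{Limits of Deciding Scalable Localization}

We have given no bound on the running time of the procedure, and we have assumed that the supervisor is part of the input. The next two results concern these points. Both hold for families of finite plants with one parameter $q$ and one controller.

\begin{proposition}
The Scalable Localization Problem is Ackermann-hard, even under full observation.
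\end{proposition}

\noindent{\it Proof.}
Deciding whether a net without parameters can reach zero is Ackermann-hard \cite{CO21,Ler21}. Given such a net, let the plant have its counters and one uncontrollable event for each of its transitions. Add one more counter, initially zero, with uncontrollable events $\mathit{up}$ and $\mathit{down}$, and add a controllable event $\alpha$. Let every event consume one unit of a fuel counter with initial value $q$, so that the plant is finite. The supervisor has one counter, which holds the sum of all plant counters except the fuel. It permits $\alpha$ exactly when this sum is positive.

If the net cannot reach zero, $\alpha$ is never disabled and $\size(q)=1$. If it reaches zero by a sequence $s_0$, apply (\ref{eq:count}) with $s=s_0\,\mathit{up}^c$ and $t=\mathit{down}$. This gives $\size(q)\geq c+1$ whenever $q>|s_0|+2c$. \hfill$\square$

\medskip
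In \cite{ZCW17} the controlled behavior is the supremal controllable and relatively observable sublanguage \cite{CZW15} of the legal behavior. Let $P$ be the projection onto $\Sigma_o^*$. For prefix-closed languages and a plant with all states marked, a sublanguage $K$ of the legal behavior is relatively observable if the following holds for all $s\in K$ and all legal $s'$ with $Ps=Ps'$: we have $s'\in K$, and $s'\sigma\in K$ whenever $s\sigma\in K$ and $s'\sigma\in L({\bf G})$.

\begin{proposition}
Suppose that the input is a vector generator ${\bf G}$ and a finite specification, and that ${\bf SUP}(q)$ is defined as the supremal controllable and relatively observable sublanguage of the legal behavior of ${\bf G}(q)$. Then it is undecidable whether $\sup_q\size(q)<\infty$.
\end{proposition}

\noindent{\it Proof.}
It is undecidable whether the set $\Lambda\subseteq\Gamma^*$ of labels of firing sequences of a labeled Petri net without silent transitions is regular \cite{JEM99}. Given such a Petri net, let the plant first choose unobservably between two modes. In the first mode it generates arbitrary strings over $\Gamma$. In the second it simulates the Petri net, each transition being an unobservable event followed by its observable label. Each event of $\Gamma$ consumes one of $q$ units of fuel.

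The only controllable event $\alpha$ is observable and stops the plant. It is eligible throughout the first mode, and in the second mode whenever no label is pending. All states are marked, and the specification forbids $\alpha$ in the second mode.

Relative observability forces $\alpha$ to be disabled after every observation in $\Lambda$. Removing just these occurrences of $\alpha$ leaves a controllable and relatively observable language, which is therefore the supremal one. A controller that observes $\Gamma$ is thus correct for $q$ exactly when it accepts the complement of $\Lambda$ on the words over $\Gamma$ of length at most $q$. If $\Lambda$ is regular, the sizes are bounded. If the sizes are bounded, one controller is correct for infinitely many $q$, and so $\Lambda$ is regular. \hfill$\square$

\section{Conclusions}

For plants and supervisors given as Petri nets with deterministic finite control and parametric initial markings, we have shown how to decide which parameters bound the size of the local controllers of an event, under any prescribed observation alphabets. The optimal bound is computable when it exists, and otherwise the size is at least linear along a ray. The underlying theorem applies to any number of parameterized Petri net languages. Two questions remain open here: whether the Ackermann lower bound has a matching upper bound, and which structured classes of manufacturing systems admit an efficient test.

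\begin{thebibliography}{99}
\small

\bibitem{CW10} K. Cai and W. M. Wonham, ``Supervisor localization: a top-down approach to distributed control of discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 3, pp. 605--618, 2010.

\bibitem{ZCW17} R. Zhang, K. Cai, and W. M. Wonham, ``Supervisor localization of discrete-event systems under partial observation,'' \emph{Automatica}, vol. 81, pp. 142--147, 2017. Examples are cited from arXiv:1509.05498.

\bibitem{ZC17} R. Zhang and K. Cai, ``Supervisor localization for large-scale discrete-event systems under partial observation,'' arXiv:1708.08763, 2017.

\bibitem{LW93} Y. Li and W. M. Wonham, ``Control of vector discrete-event systems I: the base model,'' \emph{IEEE Trans. Autom. Control}, vol. 38, no. 8, 1993.

\bibitem{GDS92} A. Giua, F. DiCesare, and M. Silva, ``Generalized mutual exclusion constraints on nets with uncontrollable transitions,'' in \emph{Proc. IEEE Int. Conf. Systems, Man, and Cybernetics}, 1992.

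\bibitem{KM24} E. Keskin and R. Meyer, ``On the separability problem of VASS reachability languages,'' in \emph{Proc. LICS}, 2024.

\bibitem{CCLP17} L. Clemente, W. Czerwi\'nski, S. Lasota, and C. Paperman, ``Regular separability of Parikh automata,'' in \emph{Proc. ICALP}, 2017.

\bibitem{CLMMKS18} W. Czerwi\'nski, S. Lasota, R. Meyer, S. Muskalla, K. Narayan Kumar, and P. Saivasan, ``Regular separability of well-structured transition systems,'' in \emph{Proc. CONCUR}, 2018; arXiv:1702.05334.

\bibitem{CZ20} W. Czerwi\'nski and G. Zetzsche, ``An approach to regular separability in vector addition systems,'' in \emph{Proc. LICS}, 2020.

\bibitem{Mayr81} E. W. Mayr, ``An algorithm for the general Petri net reachability problem,'' in \emph{Proc. STOC}, 1981.

\bibitem{Kos82} S. R. Kosaraju, ``Decidability of reachability in vector addition systems,'' in \emph{Proc. STOC}, 1982.

\bibitem{Lam92} J.-L. Lambert, ``A structure to decide reachability in Petri nets,'' \emph{Theoret. Comput. Sci.}, vol. 99, no. 1, pp. 79--104, 1992.

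\bibitem{SW04} R. Su and W. M. Wonham, ``Supervisor reduction for discrete-event systems,'' \emph{Discrete Event Dyn. Syst.}, vol. 14, no. 1, pp. 31--53, 2004.

\bibitem{LCL19} Y. Liu, K.Ai, and Z. Li, ``On scalable supervisory control of multi-agent discrete-event systems,'' \emph{Automatica}, vol. 108, 2019.

\bibitem{Mas26} T. Masopust, ``Deciding relabeling observation consistency in multi-agent discrete-event systems,'' arXiv:2608.18866, 2026.

\bibitem{RW92} K. Rudie and W. M. Wonham, ``Think globally, act locally: decentralized supervisory control,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 11, pp. 1692--1708, 1992.

\bibitem{KM69} R. M. Karp and R. E. Miller, ``Parallel program schemata,'' \emph{J. Comput. Syst. Sci.}, vol. 3, no. 2, pp. 147--195, 1969.

\bibitem{CO21} W. Czerwi\'nski and \L. Orlikowski, ``Reachability in vector addition systems is Ackermann-complete,'' in \emph{Proc. FOCS}, 2021.

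\bibitem{Ler21} J. Leroux, ``The reachability problem for Petri nets is not primitive recursive,'' in \emph{Proc. FOCS}, 2021.

\bibitem{CZW15} K. Cai, R. Zhang, and W. M. Wonham, ``Relative observability of discrete-event systems and its supremal sublanguages,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 3, pp. 659--670, 2015.

\bibitem{JEM99} P. Jan\v{c}ar, J. Esparza, and F. Moller, ``Petri nets and regular processes,'' \emph{J. Comput. Syst. Sci.}, vol. 59, no. 3, pp. 476--503, 1999.

\end{thebibliography}

\end{document}
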